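\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,setspace,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\onehalfspacing

\title{A direct proof of asymptotic validity for relative fixed-width stopping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain Monte Carlo (MCMC) simulation can be stopped once a confidence interval is narrow compared with the posterior standard deviation. Flegal and Gong showed that this rule terminates and attains its nominal coverage as the tolerance shrinks. The standard argument finds the limit of the rescaled stopping time and then invokes a random-time-change theorem. We prove the same result, under the same hypotheses, with neither step. One chain of inequalities bounds both the stopping time and the final width, after which the portmanteau theorem gives the coverage. The proof also shows that strong consistency of the estimators is needed on one side only.
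\end{abstract}

\section{Introduction} \label{sec:intro}

Every Markov chain Monte Carlo (MCMC) experiment requires a decision about when to stop. Fixed-width rules leave this decision to the output, and sampling continues until a confidence interval is short enough \citep{jones}. \citet{fg} proposed judging the width against the posterior standard deviation, so that one tolerance serves for parameters of any size. The run length then depends on the same draws as the interval, so the coverage at termination requires proof.

Some notation will make this precise. Let $\theta_\pi$ be a real-valued feature of a target distribution $\pi$, estimated after $n$ iterations by $\hat\theta_n$. Intervals for $\theta_\pi$ rest on a central limit theorem
\begin{equation} \label{eq:clt}
\sqrt n \, (\hat\theta_n - \theta_\pi) \stackrel{d}{\to} \text{N}(0, \sigma_\theta^2), \qquad 0 < \sigma_\theta < \infty ,
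\end{equation}
and on an estimator $\hat\sigma_n \ge 0$ of $\sigma_\theta$. Let $\lambda_\theta$ be the posterior standard deviation and $\hat\lambda_n$ a real-valued estimator of it. Fix $\delta \in (0,1)$ and write $z$ for the upper $\delta/2$ quantile of the standard Normal distribution. The rule stops at a time $T_3(\epsilon)$, roughly the first $n$ at which the width $2z\hat\sigma_n/\sqrt n$ is below $\epsilon\hat\lambda_n$.

The validity proof in \citet{fg} follows \citet{gw}, whose method goes back to \citet{cr}. It has two stages. The first compares the stopping criterion at termination and one step earlier to obtain
\begin{equation} \label{eq:old}
\epsilon \, T_3(\epsilon)^{1/2} \to 2 z \sigma_\theta / \lambda_\theta \quad \text{w.p.1 as } \epsilon \to 0 .
\end{equation}
The second cites a random-time-change theorem to carry the studentized form of \eqref{eq:clt} over to the index $T_3(\epsilon)$. \citet{vfj} and \citet{lq} extend this theory to confidence regions. \citet{bgy} allow the rescaled stopping time to have a random limit, using joint functional limits and an inverse mapping argument. Every proof known to us first finds the limit of the stopping time and then transfers a limit theorem to that time.

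We instead bound the coverage probability directly. Choose a deterministic horizon $m$ by which the rule has very likely stopped. Stopping by time $m$ keeps the final interval from being too narrow, and the stopping criterion keeps it from being too wide. These two bounds are compatible only if the rule stops close to $m$. Hence the interval covers when all estimation errors near time $m$ are small, and misses when all are large. Neither of these two events involves a random time.

The ingredients are classical. Confining a random index to a deterministic window is the idea of \citet{ans}, and \citet{b62} showed that an invariance principle controls such a window. Using a positive penalty to prevent early stopping, and reading a lower bound on the run length from the criterion, both appear in \citet{cr} and \citet{gw}. Our contribution is to arrange these ideas so that \eqref{eq:old} and the random-index limit theorem are both unnecessary.

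Section~\ref{sec:fixed} states the assumptions and the theorem. Section~\ref{sec:app} applies the argument to other rules and weaker conditions, and ends with a discussion. The proofs are in the appendices.

\section{Sequential fixed-width procedures} \label{sec:fixed}

The main assumption is a functional central limit theorem (FCLT) at \eqref{eq:clt}. Let $B$ be a standard Brownian motion, give $\hat\theta_0$ any value, and for integers $m \ge 1$ and $t > 0$ set
\[
Y_m(t) = \frac{\sqrt m \, (\hat\theta_{\lfloor mt \rfloor} - \theta_\pi)}{\sigma_\theta}
\qquad \text{and} \qquad
Y(t) = \frac{B(t)}{t} .
\]
The FCLT, in the form used by \citet{gw}, says that $Y_m$ converges weakly to $Y$ on compact subintervals of $(0,\infty)$. We need only
\begin{equation} \label{eq:fclt}
Y_m \Rightarrow Y \text{ in the Skorohod space } D[s,1], \text{ for each } s \in (0,1) .
\end{equation}
By the portmanteau theorem \citep[Theorem 2.1]{b99}, this means that $\liminf_m \Pr(Y_m \in G) \ge \Pr(Y \in G)$ for open sets $G$, or equivalently that $\limsup_m \Pr(Y_m \in F) \le \Pr(Y \in F)$ for closed sets $F$. We will apply it to sets defined by $\sup_t |y(t)|$ and $\inf_t |y(t)|$. Both functionals are $1$-Lipschitz in the Skorohod metric, since they are $1$-Lipschitz in the uniform norm and are unchanged by reparametrizing time.

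The interval reported after $n$ iterations is
\[
C[n] = \left( \hat\theta_n - z \hat\sigma_n / \sqrt n , \ \hat\theta_n + z \hat\sigma_n / \sqrt n \right) .
\]
Let $p(n) > 0$ satisfy $p(n) = o(n^{-1/2})$. The relative standard deviation rule stops at $T_3(\epsilon)$, the first $n \ge 1$ for which
\begin{equation} \label{eq:rule}
2 z \hat\sigma_n / \sqrt n + p(n) \le \epsilon \hat\lambda_n .
\end{equation}
The next result is Theorem~1 of \citet{fg}. Its new proof is in Appendix~\ref{app:main}.

\begin{theorem} \label{thm:main}
Assume the FCLT \eqref{eq:fclt} and let $\lambda_\theta > 0$. Assume also that $\hat\sigma_n \to \sigma_\theta$ and $\hat\lambda_n \to \lambda_\theta$ w.p.1. Then $T_3(\epsilon) < \infty$ w.p.1 for every $\epsilon > 0$, and
\[
\Pr \left( \theta_\pi \in C[T_3(\epsilon)] \right) \to 1 - \delta \quad \text{as } \epsilon \to 0 .
\]
\end{theorem}

\begin{remark}
\citet{fg} suggest the penalty $\epsilon I(n \le n^*) + n^{-1}$, which depends on $\epsilon$. Theorem~\ref{thm:main} covers this choice. Take $p(n) = n^{-1}$ and replace $\hat\lambda_n$ by $\hat\lambda_n - I(n \le n^*)$, which has the same limit and gives the same rule.
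\end{remark}

\begin{remark}
The FCLT is often stated as $W_m \Rightarrow B$ on $[0,1]$, where $W_m(t) = \lfloor mt \rfloor Y_m(t)/m$. This form implies \eqref{eq:fclt}, since $m / \lfloor mt \rfloor \to 1/t$ uniformly on $[s,1]$. It can also be used directly: in \eqref{eq:squeeze} and the lines after it, replace $Y_m$, $Y$ and $az$ by $W_m$, $B$ and $a^7 z$.
\end{remark}

\section{Applications} \label{sec:app}

\subsection{Absolute precision and relative magnitude}

The proof never uses the interpretation of $\lambda_\theta$ as a standard deviation. Taking $\hat\lambda_n = 1$ gives validity of the absolute precision rule. Taking $\hat\lambda_n = |\hat\theta_n|$ gives validity of the relative magnitude rule whenever $\hat\theta_n \to \theta_\pi \ne 0$ w.p.1. These are Propositions~1 and~2 of \citet{fg}, which are deduced there from \citet{gw}.

\subsection{One-sided consistency}

Convergence of $\hat\sigma_n$ in probability does not by itself give validity \citep{gw}. Our proof uses almost sure convergence only to exclude the errors that make the rule stop early. It also never looks at the iteration before termination, so the criterion may be checked intermittently, as is usual in practice. This gives the following extension, proved in Appendix~\ref{app:one}.

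\begin{proposition} \label{prop:one}
Assume the FCLT \eqref{eq:fclt} and let $\lambda_\theta > 0$. Assume also that $\hat\sigma_n \to \sigma_\theta$ and $\hat\lambda_n \to \lambda_\theta$ in probability, and that
\begin{equation} \label{eq:one}
\liminf_{n \to \infty} \hat\sigma_n \ge \sigma_\theta
\quad \text{and} \quad
\limsup_{n \to \infty} \hat\lambda_n \le \lambda_\theta \quad \text{w.p.1.}
\end{equation}
Then the conclusions of Theorem~\ref{thm:main} hold. They still hold if \eqref{eq:rule} is checked only at deterministic times $n_1 < n_2 < \cdots$ with $n_{k+1}/n_k \to 1$.
\end{proposition}

\begin{remark} \label{rem:fail}
Under these conditions \eqref{eq:old} can be false. Let $\eta_0, \eta_1, \ldots$ be independent Bernoulli variables with $\Pr(\eta_k = 1) = 1/(k+1)$. Put $\hat\lambda_n = \lambda_\theta$ and $\hat\sigma_n = (1 + \eta_k)\sigma_\theta$ for $2^k \le n < 2^{k+1}$. These estimators satisfy the conditions of Proposition~\ref{prop:one}. For $\epsilon_k = 2^{-k/2} \cdot 2z\sigma_\theta/\lambda_\theta$, criterion \eqref{eq:rule} requires $n \ge 2^k (\hat\sigma_n/\sigma_\theta)^2$. Thus $T_3(\epsilon_k) \ge 2^{k+1}$ whenever $\eta_k = 1$. By the second Borel--Cantelli lemma this happens infinitely often w.p.1, which rules out \eqref{eq:old}.
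\end{remark}

\subsection{Discussion}

Of the standard argument we keep the observations that the stopping time diverges and that the criterion holds at termination. We drop the analysis of the preceding iteration, the limit \eqref{eq:old}, Slutsky's theorem and the random-time-change theorem. The last of these is usually cited rather than proved. Its proof needs either joint convergence of the process and the clock together with continuity of composition, or Anscombe's theorem together with a check of its oscillation condition. Appendix~\ref{app:main} needs none of these. The only result it quotes is the portmanteau theorem, applied to the process in the hypothesis.

\appendix

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

Write $T = T_3(\epsilon)$, $\sigma = \sigma_\theta$ and $\lambda = \lambda_\theta$. As $n \to \infty$, the two sides of \eqref{eq:rule} tend to $0$ and $\epsilon\lambda > 0$ w.p.1, so $T < \infty$ w.p.1. Since $p(n) > 0$, each fixed $n$ violates \eqref{eq:rule} for all small $\epsilon$, so $T \to \infty$ as $\epsilon \to 0$.

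Fix $a \in (0,1)$ and define the horizon $m = \lceil (2z\sigma / (a\epsilon\lambda))^2 \rceil$, so that $m \to \infty$ and $\epsilon \sqrt m \, \lambda \to 2z\sigma/a$ as $\epsilon \to 0$. The event
\[
E = \left\{ T \le m , \quad \hat\sigma_T \ge a\sigma , \quad \epsilon \sqrt m \, \hat\lambda_T \le 2z\sigma/a^2 \right\}
\]
has probability tending to one. For the first condition, take $n = m$ in \eqref{eq:rule} and multiply by $\sqrt m$. The left side tends to $2z\sigma$ and the right side to the larger number $2z\sigma/a$, w.p.1. For the other two, $T \to \infty$ gives $\hat\sigma_T \to \sigma$ and $\hat\lambda_T \to \lambda$ w.p.1.

Let $H = (\hat\sigma_T/\sigma) \sqrt{m/T}$, so that $\theta_\pi \in C[T]$ exactly when $|Y_m(T/m)| < zH$. On $E$,
\begin{equation} \label{eq:chain}
a \ \le \ a \sqrt{m/T} \ \le \ H \ \le \ \frac{\epsilon \sqrt m \, \hat\lambda_T}{2z\sigma} \ \le \ a^{-2} ,
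\end{equation}
where the third inequality comes from \eqref{eq:rule} at $n = T$ and the others are the three conditions in $E$. This shows both that $a \le H \le a^{-2}$ and that $T/m$ lies in $J = [a^6, 1]$. Therefore
\begin{equation} \label{eq:squeeze}
\Pr \Big( \sup_J |Y_m| < az \Big) - \Pr(E^c)
\le \Pr \big( \theta_\pi \in C[T] \big)
\le \Pr \Big( \inf_J |Y_m| \le z/a^2 \Big) + \Pr(E^c) .
\end{equation}
The condition on $Y_m$ is open on the left and closed on the right, so \eqref{eq:fclt} gives
\begin{align*}
\liminf_{\epsilon \to 0} \Pr \big( \theta_\pi \in C[T] \big) & \ge \Pr \Big( \sup_J |Y| < az \Big) , \\
\limsup_{\epsilon \to 0} \Pr \big( \theta_\pi \in C[T] \big) & \le \Pr \Big( \inf_J |Y| \le z/a^2 \Big) .
\end{align*}
The left sides do not depend on $a$. Let $a \uparrow 1$. Since $Y$ is continuous and $Y(1) = B(1)$, the first event on the right increases to $\{|B(1)| < z\}$ and the second decreases to $\{|B(1)| \le z\}$. Both limits have probability $1 - \delta$. \qed

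\section{Proof of Proposition~\ref{prop:one}} \label{app:one}

Checking at every iteration is the case $n_k = k$, so let $T$ be the first $n_k$ satisfying \eqref{eq:rule}. For fixed $\epsilon$, convergence in probability gives
\[
\Pr(T = \infty) \le \Pr \big( \text{\eqref{eq:rule} fails at } n_k \big) \to 0 \quad \text{as } k \to \infty .
\]
As before, $T \to \infty$ as $\epsilon \to 0$. In the notation of Appendix~\ref{app:main}, let $m$ be the least $n_k \ge (2z\sigma/(a\epsilon\lambda))^2$. Since $n_{k+1}/n_k \to 1$, we still have $\epsilon \sqrt m \, \lambda \to 2z\sigma/a$. The two limits at the deterministic time $m$ now hold in probability, which suffices for $\Pr(T \le m) \to 1$. By \eqref{eq:one}, w.p.1 the other two conditions in $E$ hold for all small $\epsilon$. Hence $\Pr(E) \to 1$, and the argument from \eqref{eq:chain} onward is unchanged. \qed

\setstretch{1}
\begin{thebibliography}{99}

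\bibitem[Anscombe(1952)]{ans}
Anscombe, F.~J. (1952). Large-sample theory of sequential estimation. \emph{Proceedings of the Cambridge Philosophical Society}, 48:600--607.

\bibitem[Billingsley(1962)]{b62}
Billingsley, P. (1962). Limit theorems for randomly selected partial sums. \emph{Annals of Mathematical Statistics}, 33:85--92.

\bibitem[Billingsley(1999)]{b99}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}. Wiley, New York, second edition.

\bibitem[Blanchet et~al.(2026)]{bgy}
Blanchet, J., Glynn, P., and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

\bibitem[Chow and Robbins(1965)]{cr}
Chow, Y.~S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Annals of Mathematical Statistics}, 36:457--462.

\bibitem[Flegal and Gong(2013)]{fg}
Flegal, J.~M. and Gong, L. (2013). Relative fixed-width stopping rules for Markov chain Monte Carlo simulations. arXiv:1303.0238. Published in \emph{Statistica Sinica}, 25 (2015).

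\bibitem[Glynn and Whitt(1992)]{gw}
Glynn, P.~W. and Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. \emph{Annals of Applied Probability}, 2:180--198.

\bibitem[Jones et~al.(2006)]{jones}
Jones, G.~L., Haran, M., Caffo, B.~S., and Neath, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo. \emph{Journal of the American Statistical Association}, 101:1537--1547.

\bibitem[Li and Qin(2024)]{lq}
Li, H. and Qin, Q. (2024). Multivariate strong invariance principle and uncertainty assessment for time in-homogeneous cyclic MCMC samplers. arXiv:2405.10194.

\bibitem[Vats et~al.(2019)]{vfj}
Vats, D., Flegal, J.~M., and Jones, G.~L. (2019). Multivariate output analysis for Markov chain Monte Carlo. \emph{Biometrika}, 106:321--337.

\end{thebibliography}

\end{document}
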